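# The Price of Extra Links in Bounce Rate Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A website that publishes a new page must decide which old pages will link to it. Shao and Xue model the visitors by a Markov chain and ask for the $k$ links that maximize the expected length of a visit. They show that this objective is NP-hard to maximize and is not monotone, and they propose a greedy heuristic without a guarantee.

We ask how much an efficient algorithm gains if it may place $\alpha k$ links while being compared with the best $k$. Suppose every page loses its visitor with probability at least $1/H$. For $2\ln H+4\le\alpha\le H$ we achieve approximation ratio $O(\sqrt{H/\alpha})$. Assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, this is optimal up to a factor $O(\sqrt{\log H})$.

The logarithmic starting point is also nearly optimal. Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the best ratio is $H^{1-o(1)}$ when $\alpha=o(\log H/(\log\log H)^2)$.

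## 1. Introduction

### 1.1. Application to content platforms

Suppose a gallery launches a page of featured work. A link to it can rescue a visitor who was about to leave. The same link can also pull a visitor away from something she would have browsed for a long time. She may return to the featured page many times, so both effects compound over her visit.

Shao & Xue (n.d.) pose this as an optimization problem with a budget of $k$ links. In practice such a budget is seldom rigid. This suggests a question: **how many extra links make up for being unable to find the best $k$?**

For covering objectives, a factor $\ln(1/\varepsilon)$ in the budget recovers all but an $\varepsilon$ fraction of the optimum. We show that visit length behaves very differently.

### 1.2. Modeling a flexible budget

A site has *horizon* $H$ if every page, linked or not, loses its visitor with probability at least $1/H$. An algorithm has *ratio* $\varrho$ with $\alpha k$ links if its expected visit length is always at least $1/\varrho$ times that of the best $k$ links. We prove the following bounds for polynomial-time algorithms and integer $\alpha\ge1$.

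| Budget factor | Achievable ratio | Lower bound |
|---|---|---|
| $\alpha=o\big(\log H/(\log\log H)^2\big)$ | $3H$ | $H^{1-o(1)}$ (UGC) |
| $2\ln H+4\le\alpha\le H$ | $O\big(\sqrt{H/\alpha}\big)$ | $\Omega\big(\sqrt{H/(\alpha\log H)}\big)$ (SSEH) |
| $\alpha\ge H+4$ | $1+O(H/\alpha)$ | none claimed |

The lower bounds hold for fixed $H$ and $\alpha$. They assume $\mathrm P\ne\mathrm{NP}$ together with the Unique Games Conjecture (UGC) or the Small-Set Expansion Hypothesis (SSEH), as marked.

Under these assumptions, the exponent of $H$ falls from $1$ to $1/2$ as $\alpha$ passes roughly $\log H$. A constant ratio, however, requires $\alpha=\Omega(H/\log H)$.

### 1.3. Brief Outline

Sec. 2 reviews earlier work and Sec. 3 fixes the model. Sec. 4 proves the two lower bounds, and Sec. 5 gives the algorithm. Sec. 6 compares it with the greedy heuristic on an explicit family of sites. Sec. 7 lists the remaining gaps.

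## 2. Related Work

The traffic model comes from Rosenfeld & Globerson (2016), who maximize the probability of reaching the new page. That objective is monotone and submodular, so greedy selection achieves a factor $1-1/e$. Shao & Xue (n.d.) add departures and let the walk continue from the new page. We know of no published approximation guarantee for their objective, with or without extra links. Without a budget, link selection is a Markov decision problem, as Csáji et al. (2010) showed for PageRank.

The closest algorithms are for assortment optimization under Markov chain choice, where a walk stops at the first offered product. Désir et al. (2020) obtain a factor $1/2-\varepsilon$ by thresholding marginal gains, and Udwani (2021) extends the method. The procedure in Sec. 5.2 adapts their idea. Used alone, it gives our $1+O(H/\alpha)$ bound. The square root comes from combining it with a covering step.

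Our first reduction uses randomly permuted and partly rerandomized tuples of vertices, following Raghavendra & Steurer (2010) and Raghavendra et al. (2012). Manurangsi (2017) and Ghoshal & Lee (2022) use that framework to bound the number of hyperedges lying entirely inside a set. We need to bound the number of neighborhoods lying half inside a set, with only a logarithmic loss in completeness. We do so by a direct martingale argument.

Our second reduction builds on the cyclic counter tests of Svensson (2013), Guruswami & Lee (2016) and Lee (2017), composed with Unique Games as in Khot et al. (2007). Lee rules out constant bicriteria approximations for shortest path interdiction. These results show that some path or cycle survives a deletion. We need a nearly optimal bound on the *probability* of surviving. Our increments at many scales recall Charikar et al. (2007), and our rotating Gaussians recall Kindler & O'Donnell (2012).

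SSEH implies UGC (Raghavendra & Steurer, 2010). A proof of UGC has been announced (OpenAI, 2026), but we keep it as a hypothesis.

## 3. Problem Formulation

There are old pages $[n]$, a new page $\sigma$, and an initial distribution $\pi$. An old page $i$ has transition row $q_i$ if it is linked to $\sigma$ and $\bar q_i$ otherwise. The row $q_\sigma$ is fixed. All data are rational, and the mass missing from a row is the probability of leaving. We require:

1. $\bar q_{i\sigma}=0$ for $i\in[n]$.
2. $q_{ij}\le\bar q_{ij}$ for $i,j\in[n]$.
3. $\sum_j q_{ij}\ge\sum_j\bar q_{ij}$, where the sums include $\sigma$.
4. Every row sums to at most $1-1/H$.

Conditions 1–3 are those of Shao and Xue, and condition 4 names the horizon.

For a set $S\subseteq[n]$ of linked pages, let $\rho_S$ be the transition matrix and $\ell(S)$ the expected number of transitions. For $k\ge1$ put $\mathrm{OPT}_k=\max_{|S|\le k}\ell(S)$.

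An *excursion* starts at $\sigma$ and ends when the visitor returns to $\sigma$ or leaves. Let $A(S)\ge1$ be its expected number of page views, counting the initial view of $\sigma$ but not the return. Let $d(S)\ge1/H$ be the probability that it ends by leaving. The expected number of views in a visit starting at $\sigma$ is

$$\lambda(S)=\frac{A(S)}{d(S)}\in[1,H].\tag{1}$$

If $\pi$ is concentrated on $\sigma$, then $\ell(S)=\lambda(S)-1$.

All sets $S$ can be coupled. Run the walk without links, and mark a move from an old page $i$ to $j$ with probability $1-q_{ij}/\bar q_{ij}$. Mark departures from old pages in the same way, as condition 3 permits. The excursion for $S$ is obtained by redirecting to $\sigma$ the first marked move out of a page of $S$. Hence $A$ is nonincreasing in $S$. Also $d(\emptyset)-d(S)$ is a coverage function, so it is monotone and submodular, like the objective of Rosenfeld and Globerson.

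## 4. Theoretical Results

In both reductions, all visitors start at $\sigma$.

### 4.1. Hardness with many extra links

For a regular graph on $V$, let $e(X,Y)$ be the probability that a uniform vertex lies in $X$ and a random neighbor of it lies in $Y$. The *density* of $X$ is $|X|/|V|$.

SSEH states that for every $\eta>0$ there is $\delta>0$ for which the following cases are NP-hard to distinguish.

- **Yes:** some $Z$ of density $\delta$ has $e(Z,V\setminus Z)\le\eta\delta$.
- **No:** every $Z$ of density $\delta$ has $e(Z,Z)\le\eta\delta$.

We may assume that $\delta\le\eta$ (Raghavendra et al., 2012, Remark 5.5) and that $\delta|V|$ is an integer at least $2$.

**Theorem 1.** *Assume SSEH. Fix integers $H\ge3$ and $\alpha\ge1$ with $\alpha\ln H\le10^{-7}H$. For sites of horizon $H$, it is NP-hard to distinguish*

$$\mathrm{OPT}_k\ge H/5\qquad\text{from}\qquad \mathrm{OPT}_{\alpha k}\le231\sqrt{\alpha H\ln H}.$$

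For larger $\alpha$, the lower bound in the table is only a constant and holds trivially.

Set $L=\lceil32\ln H\rceil$ and $\eta=1/(18\alpha^2L^5H)$, and take $\delta$ from SSEH. Put $r=\lfloor1/(8\alpha L\delta)\rfloor$ and $R=Lr$. Then

$$\frac1{16\alpha}\le R\delta\le\frac1{8\alpha}.\tag{2}$$

Call the tuples in $V^r$ *articles* and those in $V^R$ *exits*. A *random exit of* an article $u$ is drawn in three steps:

1. For $i\le r$, independently choose a random neighbor $v_i$ of $u_i$.
2. Choose $v_{r+1},\dots,v_R$ independently and uniformly.
3. Reorder the $R$ entries uniformly at random.

**Lemma 1.** *In the No case, let $T\subseteq V^R$ have density at most $1/4$. Then at most a $2/H$ fraction of the articles have their random exit in $T$ with probability greater than $1/2$.*

*Proof.* Put $M=2\alpha L^2$. We first note that

$$e(X,Y)\le9M^2\eta\delta\quad\text{whenever $X$ and $Y$ have density at most }M\delta.\tag{3}$$

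Indeed, split each set into at most $3M$ pieces of size at most $\lfloor\delta|V|/2\rfloor$. Any two pieces lie in a common set of density $\delta$, so each pair contributes at most $\eta\delta$.

Let $u$ be uniform and let $v$ be the tuple before reordering. Let $f(v)$ be the probability that its reordering lies in $T$. Then $f$ is symmetric, takes values in $[0,1]$, and has mean at most $1/4$. Define

$$D_i=\mathbb E[f(v)\mid u_1,\dots,u_i]-\mathbb E[f(v)\mid u_1,\dots,u_{i-1}].$$

It suffices to prove $\Pr[\sum_{i\le r}D_i>1/4]\le2/H$.

*The variances are small.* Condition on $u_1,\dots,u_{i-1}$. The entries of $v$ remain independent, and $v_i,\dots,v_R$ are uniform. Under this conditioning put $h(b)=\mathbb E[f\mid v_i=b]-\mathbb Ef$.

By symmetry, $h(v_i),\dots,h(v_R)$ are the projections of $f-\mathbb Ef$ onto mutually orthogonal subspaces. Therefore $(R-i+1)\,\mathbb Eh^2\le\operatorname{Var}f\le1/4$, and so $\mathbb Eh^2\le1/(2R)$.

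We have $D_i=\bar h(u_i)$, where $\bar h$ averages $h$ over neighbors. By Jensen's inequality and regularity, $\mathbb E\bar h^2\le1/(2R)$ too.

*Large increments are rare.* Let $Y=\{h>2/L\}$ and $X=\{\bar h>4/L\}$. By Markov's inequality and (2), both have density at most $L^2/(8R)\le M\delta$.

Since $h\le1$, a random neighbor of any vertex of $X$ lies in $Y$ with probability at least $2/L$. By (3), the density of $X$ is at most

$$\frac L2\cdot9M^2\eta\delta=\frac\delta H.$$

So some $D_i$ exceeds $4/L$ with probability at most $r\delta/H\le1/H$.

*Concentration.* Put $D_i'=\min(D_i,4/L)$. Its conditional mean is at most $0$, and its conditional second moment is at most $1/(2R)$. Using $e^z\le1+z+z^2$ for $z\le1$, we get

$$\mathbb E\exp\Big(\frac L4\sum_{i\le r}D_i'\Big)\le\Big(1+\frac{L^2}{32R}\Big)^r\le e^{L/32}.$$

Hence $\Pr[\sum_iD_i'>1/4]\le e^{-L/32}\le1/H$. Adding the two probabilities proves the lemma. □

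*Proof of Theorem 1.* Let $K=\lceil\sqrt{32\alpha LH}\,\rceil$. Then $40\le K\le33\sqrt{\alpha H\ln H}\le H$. The old pages are the articles and the exits, with the following transitions.

- From $\sigma$, the visitor leaves with probability $1/K$ and otherwise moves to a uniform article.
- At an unlinked article, she views it again with probability $1-1/K$, leaves with probability $1/H$, and otherwise moves to a random exit of it.
- At an unlinked exit, she leaves.
- At any linked page, she moves to $\sigma$ with probability $1-1/H$ and otherwise leaves.

Conditions 1–4 hold, and the site has polynomial size because $R$ is a constant. Put $k=2R\delta|V|^R$. If a fraction $\omega$ of the articles is unlinked, then

$$(K-1)\omega\le A(S)\le3+K\omega.\tag{4}$$

*Yes case.* Link every exit with an entry in $Z$, and every article with no entry in $Z$. This takes at most $R\delta|V|^R+|V|^r\le k$ links. Here

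$$\omega=1-(1-\delta)^r\ge\frac{r\delta}2\ge\frac1{32\alpha L},$$

so $\omega K^2\ge H$.

An excursion reaches an unlinked exit only if $u_i\in Z$ and $v_i\notin Z$ for some $i\le r$. This has probability at most $r\eta\delta\le1/H$. Adding the departures at $\sigma$, at a linked page and at an unlinked article gives

$$d(S)\le\frac1K+\frac2H+\frac{\omega K}H\le\frac{4\omega K}H.$$

By (1) and (4), $\ell(S)\ge(1-1/K)H/4-1\ge H/5$.

*No case.* Let $|S|\le\alpha k$. By (2), at most a quarter of the exits are linked. By Lemma 1, at least a fraction $\omega-2/H$ of all articles are unlinked and lose their visitor before she returns with probability at least $1/2$. Counting also the departure at $\sigma$, we get

$$d(S)\ge\max\Big\{\frac1K,\ \frac12\Big(\omega-\frac2H\Big)\Big\}.$$

Now (4) gives $A(S)\le5+2Kd(S)\le7Kd(S)$. Hence $\ell(S)\le7K\le231\sqrt{\alpha H\ln H}$. □

### 4.2. Hardness with few extra links

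A unique game is a biregular bipartite graph with a label set $[R]$. Each edge carries a permutation that prescribes the label of one endpoint from that of the other. UGC (Khot, 2002) states that for every $\eta>0$ there is $R$ for which it is NP-hard to tell whether some labeling satisfies a $1-\eta$ fraction of the edges or every labeling satisfies at most an $\eta$ fraction.

**Theorem 2.** *Assume UGC. Fix integers $H\ge40$ and $\alpha\ge1$, put $J=\lceil\log_2(4\ln H)\rceil$, and suppose $2^{120\alpha J^2}<H/4$. For sites of horizon $H$, it is NP-hard to distinguish*

$$\mathrm{OPT}_k\ge H/4\qquad\text{from}\qquad\mathrm{OPT}_{\alpha k}\le2^{120\alpha J^2}.$$

We hide a counter in the walk. Placing links where the counter wraps around catches almost every visitor. In the No case, the traffic behaves like a mixture of short cycles, which limits what each link can catch.

Set $m=2^J$, $p=14J$ and $N=4pm$. The counter lives in $\mathbb Z_m$. Its increment $\xi$ equals $2^j$ with probability $2^{-j}/p$ for $0\le j<J$, and equals $0$ otherwise. Thus

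$$\mathbb E\xi=J/p,\qquad 1/p\le\Pr[\xi\ne0]\le2/p.$$

Write $\chi_a(z)=e^{2\pi\mathrm iaz/m}$. Let $\varphi(z)\in\mathbb R^{m-1}$ list $\sqrt2\operatorname{Re}\chi_a(z)$ and $\sqrt2\operatorname{Im}\chi_a(z)$ for $0<a<m/2$, followed by $\chi_{m/2}(z)$. Together with the constant $1$, these functions form an orthonormal basis.

**Lemma 2.** *There are standard Gaussian vectors $(X_t)_{t\in\mathbb Z_p}$ in $\mathbb R^{m-1}$ whose joint law is invariant under shifting $t$, such that for uniform $z$,*

$$\mathbb E[X_0X_1^{\top}]=\mathbb E[\varphi(z)\varphi(z+\xi)^{\top}].$$

*Proof.* Fix $1\le a\le m/2$, and put $\theta=2\pi a/m$ and $\mu_a=\mathbb Ee^{\mathrm i\theta\xi}$. Some $0\le j<J$ has $\pi/2<2^j\theta\le\pi$. Hence

$$1-\operatorname{Re}\mu_a\ge\frac{2^{-j}}p\ge\frac\theta{\pi p},\qquad|\operatorname{Im}\mu_a|\le\theta\,\mathbb E\xi=\frac{\theta J}p.$$

We also have $\operatorname{Re}\mu_a\ge0$ and $|\operatorname{Im}\mu_a|\le2/p$. Since $\cot(\pi/p)\ge p/4\ge\pi J$ and $\tan(\pi/p)\ge2/p$, it follows that

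$$|\operatorname{Im}\mu_a|\le\min\big\{\cot(\pi/p)(1-\operatorname{Re}\mu_a),\ \tan(\pi/p)(1+\operatorname{Re}\mu_a)\big\}.$$

This places $\mu_a$ in one of the two triangles with vertices $1$, $-1$ and $e^{\pm2\pi\mathrm i/p}$. Since $p$ is even, $\mu_a$ is a convex combination $\sum_w\beta_{a,w}w$ of $p$-th roots of unity.

Take independent standard complex Gaussians $g_{a,w}$ and put

$$Y_{a,t}=\sum_w\sqrt{\beta_{a,w}}\;w^t g_{a,w}.$$

Shifting $t$ rotates each $g_{a,w}$, which preserves the joint law. Moreover $\mathbb E|Y_{a,t}|^2=1$, $\mathbb E[Y_{a,1}\overline{Y_{a,0}}]=\mu_a$ and $\mathbb E[Y_{a,s}Y_{a,t}]=0$.

For $a<m/2$, these are also the second moments of the pair $\chi_a(z),\chi_a(z+\xi)$. For $a=m/2$, the number $\mu_a$ is real and equals the covariance of $\sqrt2\operatorname{Re}Y_{a,0}$ and $\sqrt2\operatorname{Re}Y_{a,1}$. Distinct frequencies are uncorrelated in both families.

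So we may let $X_t$ list $\sqrt2\operatorname{Re}Y_{a,t}$ and $\sqrt2\operatorname{Im}Y_{a,t}$ for $a<m/2$, followed by $\sqrt2\operatorname{Re}Y_{m/2,t}$. □

Every $f:\mathbb Z_m^R\to[0,1]$ is a polynomial in $\varphi(z_1),\dots,\varphi(z_R)$ whose monomials use at most one variable from each block. Let $\mathrm{Inf}_i^{\le s}(f)$ be the sum of the squared coefficients of the monomials of degree at most $s$ that involve block $i$. It is convex in $f$ and at most $1$, and its sum over $i$ is at most $s$. Let $T_{1-\gamma}$ be the operator that resamples each coordinate with probability $\gamma$. We use the following form of a published theorem.

**Invariance principle** (Mossel et al., 2010, Theorem 3.20 of the arXiv version). *For all $m$ and $\gamma,\varepsilon\in(0,1)$ there are $s,\tau>0$, independent of $R$, with the following property. Suppose $f:\mathbb Z_m^R\to[0,1]$ has $\mathrm{Inf}_i^{\le s}(f)\le\tau$ for all $i$. Then the polynomial of $T_{1-\gamma}f$, evaluated at independent standard Gaussians, has expected squared distance at most $\varepsilon^2$ from $[0,1]$.*

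Call a law on pairs *cyclic* if it is the law of $(Z_0,Z_1)$ for some shift-invariant sequence $(Z_t)_{t\in\mathbb Z_p}$. Mixtures of cyclic laws are cyclic. Distances between laws are in total variation.

**Lemma 3.** *Assume UGC. Fix a rational $\zeta\in(0,1)$ and a finite set $C$ of colors. For a directed multigraph with all in-degrees and out-degrees equal, the following cases are NP-hard to distinguish.*

- **Yes:** *The vertices can be given counters in $\mathbb Z_m$ so that the counters along an $N$-step random walk from a uniform vertex are within $\zeta$ of a walk on $\mathbb Z_m$ with uniform start and independent increments $\xi$.*
- **No:** *For every coloring of the vertices by $C$, the pair of colors on a uniform arc is within $\zeta$ of a cyclic law.*

*Proof.* Put $\gamma=\zeta/(4N)$ and $\varepsilon=\zeta/(4|C|^3)$, and take $s,\tau$ from the invariance principle. Start from a unique game with sides $\mathcal A,\mathcal B$ and

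$$\eta\le\min\{\gamma,\ \zeta\tau^2/(8s|C|)\}.$$

The vertex set is $\mathcal B\times\mathbb Z_m^R$. A step from $(b,z)$ is made as follows.

1. Choose a random neighbor $a$ of $b$, and a random neighbor $b'$ of $a$.
2. Carry $z$ to $a$ by permuting its coordinates along the edge.
3. Resample each coordinate with probability $\gamma$, add an independent copy of $\xi$ to each coordinate, and again resample each with probability $\gamma$.
4. Carry the resulting vector to $b'$.

This chain preserves the uniform distribution, and its probabilities have a common denominator of polynomial size. It is therefore the random walk on a multigraph of the required kind.

*Yes case.* Let the counter of $(b,z)$ be the coordinate of $z$ named by the label of $b$. Follow the initial counter coordinate through $N$ steps. Except with probability $2N(\eta+\gamma)\le\zeta$, all $2N$ edges used are satisfied and this coordinate is never resampled. In that event it remains the counter and changes only by its increments.

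*No case.* Fix a coloring. Let $f_{b,c}(z)$ indicate that $(b,z)$ has color $c$. Let $f_{a,c}$ be the average of these functions over the neighbors $b$ of $a$, after carrying them to $a$. Given $a$, the arc has colors $(c,c')$ with probability

$$\mathbb E\big[T_{1-\gamma}f_{a,c}(z)\;T_{1-\gamma}f_{a,c'}(z+\boldsymbol\xi)\big],\tag{5}$$

where $z$ is uniform and $\boldsymbol\xi$ is the vector of increments.

Call $a$ *influential* if $\mathrm{Inf}_i^{\le s}(f_{a,c})>\tau$ for some $i$ and $c$, and label it with such an $i$. For each $b$, list the coordinates whose influence on some $f_{b,c}$ is at least $\tau/2$. There are at most $2s|C|/\tau$ of them. Label $b$ by a random entry of its list, or arbitrarily if the list is empty.

By convexity, at least a $\tau/2$ fraction of the neighbors of an influential $a$ list the matching label. So the fraction of influential vertices is at most $4s|C|\eta/\tau^2\le\zeta/2$.

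Now fix a vertex $a$ that is not influential, and let $F_c$ be the polynomial of $T_{1-\gamma}f_{a,c}$. Let $(\mathbf X_t)$ consist of $R$ independent copies of the sequence in Lemma 2. The expectation (5) depends only on the means and cross-covariances within each block, so it equals $\mathbb E[F_c(\mathbf X_0)F_{c'}(\mathbf X_1)]$.

The polynomials $F_c$ sum to $1$ identically. Obtain a probability vector $F^\circ$ by replacing the negative entries of $F$ by zero and rescaling. Then $\|F-F^\circ\|_1\le2\sum_c\max(-F_c,0)$. By the invariance principle, each entry of $F(\mathbf X_t)-F^\circ(\mathbf X_t)$ has $L^2$ norm at most $2|C|\varepsilon$. The entries of $F(\mathbf X_t)$ and $F^\circ(\mathbf X_t)$ have $L^2$ norm at most $1$. So replacing $F$ by $F^\circ$ changes (5) by at most $4|C|\varepsilon$.

Given the Gaussians, draw each $Z_t$ independently from $F^\circ(\mathbf X_t)$. This sequence is shift-invariant, and the law of $(Z_0,Z_1)$ is within $2|C|^3\varepsilon=\zeta/2$ of (5). Averaging over $a$ completes the proof. □

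*Proof of Theorem 2.* Apply Lemma 3 with $\zeta=1/(2pNH)$, and with $C$ the set of multiples of $1/(4N)$ in $[-N,0]$. Let $E$ be the set of arcs and put $k=8J|E|$.

The site has a *junction* $(t,y)$ for each vertex $y$ and each $0\le t\le N$. It has an *arc page* $(t,e)$ for each $e\in E$ and each $0\le t<N$. First define an undiscounted walk.

- From $\sigma$ it moves to a uniform junction in layer $0$.
- From $(t,y)$ with $t<N$, it moves to $(t+1,y)$ with probability $1/2$. Otherwise it moves to $(t,e)$ for a uniform arc $e$ out of $y$.
- From $(t,e)$ with $e=(y,y')$, it moves to $\sigma$ if the page is linked, and to $(t+1,y')$ otherwise.
- From layer $N$ it leaves.

Links at junctions have no effect: there $q_i=\bar q_i$, as the model permits. Finally, multiply every transition probability by $1-1/H$. Conditions 1–4 hold.

*Yes case.* Regard counters as integers in $[0,m-1]$, and link $(t,e)$ whenever the counter decreases along $e$. The fraction of such arcs is at most $\mathbb E\xi/m+\zeta\le2J/(pm)$. So we use at most $k$ links.

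An undiscounted excursion reaches layer $N$ only if its counter never decreases. For the ideal counter walk, this requires fewer than $m$ nonzero increments. Each layer independently supplies one with probability at least $1/(2p)$, so their expected number is at least $2m$. By the Chernoff bound, the excursion reaches layer $N$ with probability at most $e^{-m/4}+\zeta\le2/H$.

The discount causes a departure with probability at most $A(S)/H$. Hence $d(S)\le3A(S)/H$, and $\ell(S)\ge H/3-1\ge H/4$.

*No case.* Let $|S|\le\alpha k$, and let $c_t$ be the fraction of arc pages in layer $t$ that are linked. Then $\sum_tc_t\le8\alpha J$. Let $u_t(y)\in[2^{-N},1]$ be the probability that the undiscounted walk from $(t,y)$ reaches layer $N$ before $\sigma$. Define

$$\psi(\Delta)=\min\Big\{\ln\frac{1+e^\Delta}2,\ (p-1)\ln2\Big\}.$$

We claim that $\Delta_1+\dots+\Delta_p=0$ implies $\sum_i\psi(\Delta_i)\ge0$. If no term reaches the cap, this follows from $\psi(\Delta_i)\ge\Delta_i/2$. If one term reaches the cap, it offsets the other $p-1$, each of which is at least $-\ln2$. Consequently $\mathbb E\psi(Z_1-Z_0)\ge0$ under every cyclic law on $C\times C$.

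For a uniform arc $e=(y,y')$, put $\Delta=\ln u_{t+1}(y')-\ln u_{t+1}(y)$. Color the vertices by rounding $\ln u_{t+1}$ down to $C$. The function $\psi$ is $1$-Lipschitz and its range has length at most $p$. Lemma 3 therefore gives

$$\mathbb E\psi(\Delta)\ge-\frac1{4N}-p\zeta\ge-\frac1N.$$

By Jensen's inequality,

$$\begin{aligned}
\mathbb E\ln u_t&\ge\mathbb E\ln\Big(\tfrac12u_{t+1}(y)+\tfrac12u_{t+1}(y')\,\mathbf 1[(t,e)\notin S]\Big)\\
&\ge\mathbb E\ln u_{t+1}+\mathbb E\psi(\Delta)-c_t\,p\ln2 .
\end{aligned}$$

On linked arcs, the second line uses $-\ln2\ge\psi(\Delta)-p\ln2$.

Sum over $t$, using $u_N=1$. The discount can only increase the probability of leaving, so

$$d(S)\ge\mathbb Eu_0\ge\exp(\mathbb E\ln u_0)\ge e^{-1}\,2^{-112\alpha J^2}.$$

Finally, $A(S)\le2N+2$, and $e(2N+2)\le2^{8J^2}$ because $J\ge4$. Thus $\ell(S)\le2^{120\alpha J^2}$. □

## 5. The Algorithm

Equation (1) suggests two strategies. If the optimal excursions are short, little is lost by minimizing $d$ alone. If they are long, the optimal $d$ is large, because $A/d\le H$. An additive error in $d$ is then affordable. We run both strategies.

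We use standard facts about finite Markov decision problems in which every action terminates with positive probability (Puterman, 1994). The Bellman equation has a unique solution, computable by linear programming. It bounds the value of every history-dependent policy from every state. It is attained by any stationary policy that chooses maximizing actions.

In particular, for $W\subseteq[n]$ we can compute a set $\mathrm{Prune}(W)\subseteq W$ whose expected visit length is at least that of any policy that switches the links of $W$ on and off during a visit.

### 5.1. Pricing an arrival at the new page

Fix a starting distribution $\nu$ and a price $x\ge0$. Pay $1$ for each transition into an old page. At the first transition into $\sigma$, pay $x$ and stop. Let $\Phi_{\nu,x}(S)$ be the expected payment. Then

$$\ell(S)=\Phi_{\pi,\lambda(S)}(S),\qquad\Phi_{\sigma,x}(S)=A(S)-1+x\,(1-d(S)).\tag{6}$$

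Write $\Gamma(S)=\Phi_{\nu,x}(S)-\Phi_{\nu,x}(\emptyset)$. In Secs. 5.1 and 5.2, vectors and matrices are restricted to old pages. If $V_S(i)$ is the expected payment from page $i$, then $\Gamma(S)=\tilde\nu(V_S-V_\emptyset)$, where $\tilde\nu_j=\nu_j+\nu_\sigma q_{\sigma j}$.

The *advantage* of a link at $i$, relative to a vector $V$, is

$$a_i(V)=q_{i\sigma}x-\sum_{j\in[n]}(\bar q_{ij}-q_{ij})(1+V(j)).$$

By condition 2, $a_i$ is nonincreasing in $V$, and the nonnegative matrix $G_T=\sum_{t\ge0}\rho_T^t$ is entrywise nonincreasing in $T$.

Write $\bar Q=[\bar q_{ij}]$, and let $\mathbf 1_T$ keep only the coordinates in $T$. The map $V\mapsto\bar Q(1+V)+\mathbf 1_Ta(V)$ is affine, with linear part $\rho_T$ and fixed point $V_T$. Hence, for every $V$,

$$V_T-V=G_T\big[\bar Q(1+V)+\mathbf 1_Ta(V)-V\big].\tag{7}$$

In particular, for $i\notin S$,

$$\Gamma(S\cup\{i\})-\Gamma(S)=(\tilde\nu G_{S\cup\{i\}})_i\;a_i(V_S).\tag{8}$$

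Let $V^W$ be the optimal value when links are allowed only in $W$. It is nondecreasing in $W$ and satisfies

$$V^W=\bar Q(1+V^W)+\mathbf 1_W\max\{a(V^W),0\}.\tag{9}$$

### 5.2. Threshold updates

The following procedure adapts Désir et al. (2020) and Udwani (2021). Fix $\theta>0$, and start with $S=\emptyset$ and $W=[n]$. While some $i\in W\setminus S$ has $a_i(V^W)>0$, choose one. Add it to $S$ if the gain (8) is at least $\theta$, and otherwise remove it from $W$. There are at most $n$ rounds.

**Lemma 4.** *Throughout the procedure, $\Gamma(S)\ge\theta|S|$. At termination, $\Gamma(S)\ge\Gamma(O)-\theta|O|$ for every $O\subseteq[n]$.*

*Proof.* The first claim is immediate. As $W$ shrinks, the advantages $a_j(V^W)$ cannot decrease, so they remain positive on $S$. At termination, $S$ is exactly the set of pages of $W$ with positive advantage. Thus $V_S=V^W$ at that point.

Track $\tilde\nu V^Y$ for $Y=S\cup(O\cap W)$. It starts at no less than $\tilde\nu V_O$ and ends at $\tilde\nu V_S$. It can decrease only when some $i\in O$ is removed from $W$. It suffices to bound each such decrease by $\theta$.

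Just before the removal, let $T=\{j\in Y:a_j(V^Y)>0\}$, so that $V^Y=V_T$. Since $V^Y\le V^W$, we have $T\supseteq S\cup\{i\}$.

Apply (7) with $V=V^{Y\setminus\{i\}}\ge V_S$. By (9), the bracket is nonpositive except at $i$, where it equals $a_i(V)\le a_i(V_S)$. Also $a_i(V_S)\ge a_i(V^W)>0$. So the decrease is at most

$$(\tilde\nu G_T)_i\,a_i(V_S)\le(\tilde\nu G_{S\cup\{i\}})_i\,a_i(V_S)<\theta,$$

by (8) and the removal rule. □

**Lemma 5.** *For every integer $b\ge1$, we can compute in polynomial time a set $S=\mathrm{Select}(\nu,x,b)$ with $|S|\le b$ and $\Gamma(S)\ge0$, such that for every $O\subseteq[n]$,*

$$\Gamma(O)\le(1+2|O|/b)\,\Gamma(S).$$

*Proof.* Let $\Gamma_1=\max_i\Gamma(\{i\})$. If $\Gamma_1\le0$, the procedure returns $\emptyset$ for every $\theta>0$. Lemma 4 then gives $\Gamma(O)\le0$, and we return $\emptyset$.

Otherwise, run the procedure for $\theta=2\Gamma_1,\Gamma_1,\Gamma_1/2,\dots$, down to the first value that is at most $\Gamma_1/b$. Abort a run when $|S|$ reaches $b$. Return the best of the resulting sets and the singletons, and call its gain $\Gamma_*$.

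If no run is aborted, the last run gives $\Gamma(O)\le\Gamma_*+|O|\Gamma_*/b$.

Otherwise, let $\theta$ be the first threshold whose run is aborted, so that $\Gamma_*\ge b\theta$. This is not the initial threshold, at which nothing is added. The run at $2\theta$ finished, so $\Gamma(O)\le\Gamma_*+2\theta|O|\le(1+2|O|/b)\Gamma_*$. □

Since $\Phi_{\nu,x}(\emptyset)\ge0$, the inequality of Lemma 5 also holds with $\Phi_{\nu,x}$ in place of $\Gamma$. For $S=\mathrm{Select}(\pi,1,k)$ and $|O|\le k$, this gives

$$\ell(O)\le H\,\Phi_{\pi,1}(O)\le3H\,\Phi_{\pi,1}(S)\le3H\,\ell(S),$$

which is the first upper bound in the table.

### 5.3. Combining the two strategies

**Algorithm 1** Linking with a flexible budget

```
function ExtraLinks(Q, Q̄, π, k, α, H)
    if αk ≥ n then return Prune([n])
    b ← αk/2;  ε ← 4/α;  T ← ∅
    repeat b times
        add to T a page i ∉ T that minimizes d(T ∪ {i})
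    candidates ← {T}
    for each power x of 1+ε in [1, H] do
        add Select(σ, x, b) to candidates
    S₂ ← a candidate with the largest λ
    S₁ ← Select(π, λ(S₂), b)
    return Prune(S₁ ∪ S₂)
end function
```

**Theorem 3.** *Let the site have horizon $H$, and let $\alpha\ge\max\{4,2\ln H\}$ be an even integer. For any initial distribution, Algorithm 1 runs in polynomial time and returns a set $S$ with $|S|\le\alpha k$ and*

$$\mathrm{OPT}_k\le\Big(1+\frac4\alpha\Big)\Big(1+\min\Big\{\frac{12H}\alpha,\sqrt{\frac{12H}\alpha}\Big\}\Big)\,\ell(S).$$

*Proof.* If $\alpha k\ge n$, the output is optimal among all sets. Otherwise $2\ln H\le\alpha<n$, so there are $O(n^2)$ prices, each of polynomial bit length. The output has at most $2b=\alpha k$ pages.

Let $O$ attain $\mathrm{OPT}_k$. Write $A^*=A(O)$, $d^*=d(O)$ and $\lambda^*=A^*/d^*\le H$. Note that $\varepsilon=2k/b\le1$.

*Covering.* For a monotone submodular function that vanishes at $\emptyset$, $b$ greedy steps achieve a $1-e^{-b/k}$ fraction of the best value of $k$ elements (Nemhauser et al., 1978). Apply this to $d(\emptyset)-d(\cdot)\le1$. It gives $d(T)\le d^*+1/H$. Since $\lambda(T)\ge1/d(T)$,

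$$\lambda^*/\lambda(S_2)\le1+A^*.\tag{10}$$

*Pricing.* Put $x_0=A^*/(d^*+\varepsilon)\le H$. We claim that $\lambda(S_2)\ge x_0/(1+\varepsilon)$. This is clear if $x_0<1$.

Otherwise, let $x$ be the largest price tried that is at most $x_0$, and let $U=\mathrm{Select}(\sigma,x,b)$. By (6) and the monotonicity of $A$, we have $\Gamma(U)\le x$. Lemma 5 therefore gives $\Gamma(U)\ge\Gamma(O)-\varepsilon x$. By (6), this says

$$A(U)-x\,d(U)\ge A^*-x(d^*+\varepsilon)\ge0.$$

So $\lambda(U)\ge x$, which proves the claim. Consequently

$$\lambda^*/\lambda(S_2)\le(1+\varepsilon)(1+\varepsilon/d^*)\le1+3\varepsilon/d^*.\tag{11}$$

*Combining.* The error terms in (10) and (11) have product $3\varepsilon\lambda^*\le3\varepsilon H$. The second is itself at most $3\varepsilon H$. Hence $\lambda^*\le\varrho\,\lambda(S_2)$, where

$$\varrho=1+\min\{3\varepsilon H,\sqrt{3\varepsilon H}\}.$$

The payment $\Phi_{\pi,x}(O)$ is affine in $x$ with nonnegative coefficients. Therefore

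$$\ell(O)=\Phi_{\pi,\lambda^*}(O)\le\varrho\,\Phi_{\pi,\lambda(S_2)}(O)\le\varrho(1+\varepsilon)\,\Phi_{\pi,\lambda(S_2)}(S_1).$$

The last payment is the expected visit length of the policy that uses $S_1$ until the first transition into $\sigma$ and $S_2$ afterwards. The set $\mathrm{Prune}(S_1\cup S_2)$ does at least as well. □

Rounding $\alpha$ down to an even integer gives the remaining upper bounds in the table.

## 6. Comparison with Greedy Linking

The heuristic of Shao and Xue repeatedly adds the link that most increases $\ell$. We show by an exact calculation that, with $\alpha k$ links and $H\ge80\alpha$, its ratio can be $\Omega(H/\alpha)$. Where Theorem 3 applies, this is the square of our ratio, up to a constant.

### 6.1. Setup

Let $k=2$, $K=40\alpha$ and $\beta=1-1/H$. There are two articles and $4\alpha$ exits. Visitors start at $\sigma$, which leads to each article with probability $\beta/2$. Articles and exits behave as in the proof of Theorem 1, except that the random exit of an article is uniform.

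Linking both articles gives $\ell=H-1$, the largest possible value.

### 6.2. Results

Suppose no article is linked and a fraction $s\le1/2$ of the exits are. Then

$$A=1+\beta(K+1-K/H)\in[K,K+2],\qquad d=1-\beta^2(1-K/H)s\ge1/2.$$

Linking one article leaves an excursion length of at most $A/2+1$ and a leaving probability of at least $d/2$. It therefore gains at most $2/d\le4$.

Linking one more exit lowers $d$ by at least $\beta^2/(8\alpha)$ and leaves $A$ unchanged. It therefore gains at least $K\beta^2/(8\alpha)=5\beta^2>4$.

So the heuristic spends all $2\alpha$ links on exits and finishes with $\ell\le80\alpha+3$. The covering step of Algorithm 1 selects both articles first and reaches the optimum.

## 7. Conclusions

We asked what extra links buy in bounce rate optimization. Once the budget factor is logarithmic in the horizon, and until it reaches the horizon, a ratio of order $\sqrt{H/\alpha}$ is achievable. Under SSEH and $\mathrm P\ne\mathrm{NP}$, this rate is nearly optimal, and so is the point at which it begins.

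Two gaps remain. Theorems 1 and 3 differ by a factor $O(\sqrt{\log H})$ in the ratio. Theorems 2 and 3 locate the change of exponent only to within a factor $O((\log\log H)^2)$ in the budget. We also do not know whether Theorem 1 can be proved without SSEH.

## References

Charikar, M., Makarychev, K., and Makarychev, Y. On the advantage over random for maximum acyclic subgraph. In *FOCS*, 2007.

Csáji, B. C., Jungers, R. M., and Blondel, V. D. PageRank optimization in polynomial time by stochastic shortest path reformulation. In *ALT*, 2010.

Désir, A., Goyal, V., Segev, D., and Ye, C. Constrained assortment optimization under the Markov chain–based choice model. *Management Science*, 66(2), 2020.

Ghoshal, S. and Lee, E. A characterization of approximability for biased CSPs. arXiv:2201.04617, 2022.

Guruswami, V. and Lee, E. Simple proof of hardness of feedback vertex set. *Theory of Computing*, 12, 2016.

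Khot, S. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1), 2007.

Kindler, G. and O'Donnell, R. Gaussian noise sensitivity and Fourier tails. In *CCC*, 2012.

Lee, E. Improved hardness for cut, interdiction, and firefighter problems. In *ICALP*, 2017. arXiv:1607.05133.

Manurangsi, P. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171(1), 2010. arXiv:math/0503503.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

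OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.

Raghavendra, P. and Steurer, D. Graph expansion and the Unique Games Conjecture. In *STOC*, 2010.

Raghavendra, P., Steurer, D., and Tulsiani, M. Reductions between expansion problems. In *CCC*, 2012. arXiv:1011.2586.

Rosenfeld, N. and Globerson, A. Optimal tagging with Markov chain optimization. In *Advances in Neural Information Processing Systems*, 2016.

Shao, S. and Xue, J. Bounce rate optimization with Markov traffic models. Manuscript, Columbia University, n.d.

Svensson, O. Hardness of vertex deletion and project scheduling. *Theory of Computing*, 9, 2013.

Udwani, R. Submodular order functions and assortment optimization. arXiv:2107.02743, 2021.
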